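# The Sharp Jump Activity Boundary for Spot Volatility Estimation under Stable-Like Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimators of spot volatility are known to converge at rate $n^{-1/4}$ under stable-like jumps of a fixed activity index $Y<20/11$. We determine the minimax rate as a function of both $n$ and $Y\in[1,2)$, with constants that do not depend on $Y$. The price is an Itô semimartingale observed without noise, and its jumps may be asymmetric and tempered. The spot variance and the jump scale lie between known positive bounds and have the mean-square regularity of a semimartingale. Any further jumps have summable powers of order $2/3$. In this model the rate $n^{-1/4}$ is attainable for all indices up to $Y_n$ if and only if $(2-Y_n)\log n-\frac23\log\log n$ is bounded below. Past this boundary there are two slower regimes, after which consistency is lost. One estimator, which does not use $Y$, attains the minimax rate throughout. An undersmoothed version obeys a feasible central limit theorem uniformly over $Y\le 2-n^{-1/8}$. We also show that purely local methods lose the rate $n^{-1/4}$ earlier, and we find the corresponding minimax rate for integrated volatility when $Y\ge3/2$.

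**Keywords:** high-frequency data, spot volatility, infinite variation jumps, minimax rates, uniform inference.

## 1. Introduction

Recovering the spot variance $c_\tau=\sigma_\tau^2$ of an Itô semimartingale $X$ from $n$ equally spaced returns is a basic task of high-frequency econometrics; see Jacod and Protter (2012). If $X$ is continuous and $c$ is a semimartingale, a kernel average of squared returns has an error of order $n^{-1/4}$, and the exponential kernel minimizes its asymptotic variance (Figueroa-López and Li, 2020; Figueroa-López and Wu, 2024).

Jumps are usually removed by discarding returns above a threshold $v$ (Mancini, 2009). When the jumps have activity index $Y$, those below the threshold leave a bias of order $v^{2-Y}$. For $Y>3/2$ this bias exceeds $n^{-1/4}$. The lower bound of Jacod and Reiß (2014) shows that it cannot then be removed without some structure on the small jumps. Liu (2026) sharpened that bound and obtained related minimax rates for volatility of volatility and leverage.

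The standard structural assumption is that the small jumps resemble those of a stable process. Under it, Jacod and Todorov (2014), Amorino and Gloter (2020), Mies (2020), and Boniece, Figueroa-López and Han (2024) corrected the bias for integrated volatility. For spot volatility, Liu, Liu and Liu (2018) treated symmetric jumps of any index at a rate slower than $n^{-1/4}$. Boniece, Figueroa-López and Zhou (2025), henceforth BFZ, reached $n^{-1/4}$ without symmetry for $Y<20/11$, using two debiasing steps. They do not expect $20/11$ to be the true limit. They also point out that further steps would need longer moment expansions, and that the number of steps depends on the unknown $Y$.

These results all hold $Y$ fixed as $n\to\infty$, which can hide the main difficulty. A stable process approaches a Brownian motion as $Y\uparrow2$, so at any given sample size estimation must break down before $Y$ reaches $2$. In the simulations of BFZ with $n=8580$, the root mean squared error of the prescribed estimator rises from $0.088$ at $Y=0.8$ to $0.47$ at $Y=1.75$, although the limit law does not involve $Y$. The empirical estimates of $Y$ that they quote go up to $1.82$. This raises the question: *how accurately can $c_\tau$ be estimated at a given pair $(n,Y)$, and where does the rate $n^{-1/4}$ really end?*

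In this work we answer this question for the model of Section 2. Put
$$\lambda=2-Y,\qquad \varepsilon=n^{-\lambda/2},\qquad \ell=\log(4/\lambda).$$
Up to constants independent of $n$ and $Y$, the minimax rate over all indices not exceeding $Y$ is
$$R_n(Y)=1\wedge\Big\{n^{-1/4}+\Big(\frac{\varepsilon^3\ell}{n\lambda}\Big)^{1/4}+\Big(\frac{\varepsilon\ell}{n\lambda^3}\Big)^{1/2}\Big\}.\tag{1.1}$$
In particular, the rate $n^{-1/4}$ ends at
$$Y=2-\frac{\frac23\log\log n+O(1)}{\log n}.\tag{1.2}$$
If the $O(1)$ term is ignored, this equals $1.84$ for $n=8580$ and $1.87$ for $n=10^6$. These numbers are only indicative, but they show how slowly the boundary moves.

The form of (1.1) has a simple explanation. The jumps too small to be seen carry a variance of order $\varepsilon$, which has to be inferred from the visible jumps. Near $Y=2$ there are about $N=n\lambda\varepsilon/\ell$ of those. They determine the jump scale at time $\tau$ with relative error $N^{-1/4}$, and $\lambda$ with relative error $1/(\lambda\sqrt N)$. Multiplying by $\varepsilon$ gives the last two terms. Table 1 lists the resulting regimes.

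**Table 1.** Minimax rates under Assumption 1 with $r=2/3$.

| Range of $\lambda=2-Y$ | Rate | Limiting factor |
|---|---|---|
| $\lambda\ge\frac23\frac{\log\log n}{\log n}$ | $n^{-1/4}$ | Brownian noise |
| $(\frac{\log n}{n})^{1/5}\le\lambda\le\frac23\frac{\log\log n}{\log n}$ | $(\varepsilon^3\ell/(n\lambda))^{1/4}$ | jump scale at $\tau$ |
| $(\frac{\log n}{n})^{1/3}\le\lambda\le(\frac{\log n}{n})^{1/5}$ | $(\log n/(n\lambda^3))^{1/2}$ | activity index |
| $\lambda\le(\frac{\log n}{n})^{1/3}$ | $1$ | no consistent estimator |

Near (1.2), successive terms in the usual moment expansions differ only by logarithmic factors, so no fixed number of them gives the accuracy we need. We replace the expansions by an exact identity that is linear in the spot variance and the jump intensities. Debiasing then amounts to solving $3\times3$ linear systems. The estimator uses a short window for the total variance, a longer window for the jump scale, and the whole sample for $Y$. Below the boundary it is asymptotically equivalent to the kernel estimator computed from the unobserved continuous part of $X$. After undersmoothing, it gives confidence intervals that are valid on both sides of the boundary.

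Several ingredients come from earlier work.

- The identity is Stein's identity for infinitely divisible laws (see Arras and Houdré, 2019). Estimation from identities of this kind is studied by Ebner et al. (2025).
- The closest estimator is that of Mies (2020), for Lévy processes with fixed $Y$. We borrow his use of one test function that is quadratic near zero and others that vanish there, and his comparison with an exact Lévy law.
- Estimating $Y$ from two thresholds goes back to Aït-Sahalia and Jacod (2009); see also Bull (2016). Combining a global index estimate with local corrections is the global-local idea of Jacod and Todorov (2014) and BFZ.
- For fixed $Y$, Fisher information in related models was computed by Aït-Sahalia and Jacod (2012). For independent stable observations, the factor $\log(1/\lambda)$ appears in Nagaev and Shkol'nik (1989) and Matsui (2005).

Section 2 describes the model, and Section 3 presents the estimator and the main results. Section 4 compares local and global methods and treats integrated volatility. Appendix A proves the theorems, and Appendix B proves the supporting estimates.

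## 2. Setting and background

Fix $A\ge3$ and $\tau\in(0,1)$. On a filtered probability space satisfying the usual conditions, let
$$X_t=X_0+\int_0^tb_s\,ds+X_t^c+J_t+V_t,\qquad X_t^c=\int_0^t\sqrt{c_s}\,dW_s,\qquad t\in[0,1],$$
where $W$ is a Brownian motion for the filtration. For $Y\in[1,2)$ and $r\in\{2/3,1\}$, let $\mathcal P_r(Y)$ be the class of models with the following properties.

**Assumption 1.**

1. $J$ is a purely discontinuous martingale whose jump measure has compensator
$$\lambda\big(a_t^+\mathbf 1_{\{x>0\}}+a_t^-\mathbf 1_{\{x<0\}}\big)\,q_t(x)\,|x|^{-1-Y}\mathbf 1_{\{|x|\le1\}}\,dx\,dt,$$
where $q\ge0$ is predictable and $|q_t(x)-1|\le A|x|$.
2. $V$ is the sum of its jumps. Their compensator is $G_t(dx)\,dt$, with $\int(|x|^r\wedge1)\,G_t(dx)\le A$.
3. $b$ is progressively measurable and $|b|\le A$. The process $\vartheta_t=(c_t,a_t^+,a_t^-)$ is càdlàg and adapted. It takes values in the set $\mathcal K$ of triples for which $a^\pm\ge0$ and both $c$ and $a:=a^++a^-$ lie in $[1/A,A]$.
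4. $\mathbb E|\vartheta_t-\vartheta_s|^2\le A|t-s|$ for all $s,t$.

We write $\overline{\mathcal P}(Y)=\bigcup_{1\le Y'\le Y}\mathcal P_{2/3}(Y')$.

**Remark 2.1.** No independence is assumed, so leverage and common jumps of $X$ and $\vartheta$ are allowed. The factor $\lambda$ makes $a_t$ the variance rate of $J$ when $q\equiv1$. It also agrees with the standard stable normalization, since the law with characteristic function $e^{-|u|^Y}$ has Lévy density $C_Y|x|^{-1-Y}$ with $C_Y\sim2-Y$.

For $Y>1$, the model of BFZ, whose jump part is an integral of a process $\chi$ against a tempered stable-like Lévy process, belongs to $\mathcal P_1(Y)$ for some $A$. This requires its coefficients to be bounded, and $c$ and $|\chi|$ to stay away from zero on $[0,1]$. The integrable remainder in their tempering function has finite activity and can be put into $V$ on an extension of the space.

We observe $X$ at $t_i=i\Delta$, $0\le i\le n$, where $\Delta=1/n$, and write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$. For a bandwidth $h$, let $w_i^h$ be proportional to $e^{-|t_{i-1}-\tau|/h}$, with $\sum_iw_i^h=1$. Put $v_0=\sqrt\Delta\log n$ and $h_1=\iota n^{-1/2}$, where $\iota\in[1/\log n,A]$. The truncated kernel estimator and its infeasible jump-free counterpart are
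$$\hat c^{\rm Trunc}=n\sum_iw_i^{h_1}(\Delta_iX)^2\mathbf 1_{\{|\Delta_iX|\le v_0\}},\qquad \hat c^{\rm Cont}=n\sum_iw_i^{h_1}(\Delta_iX^c)^2.$$

**Notation.** $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ are conditional on $\mathcal F_{t_{i-1}}$. Constants $C$ depend only on $A$, $\tau$ and the fixed test functions below. The symbols $O$, $o$, $\asymp$ and the phrase "$n$ large" are uniform in $Y$, in the model and in the thresholds considered. Vectors in $\mathbb R^3$ are indexed by $0,+,-$, and $x_*:=x_++x_-$.

## 3. Main results

For a threshold $v$, put
$$U_i=\Delta_iX/v,\qquad\kappa=\Delta/v^2,\qquad\pi=\lambda\Delta v^{-Y}=\lambda\kappa v^\lambda.$$
For $Y>1$ and $\vartheta\in\mathcal K$, let $L^\vartheta$ be the centered Lévy process with Gaussian variance $\kappa c$ and Lévy density $\pi a^\pm|x|^{-1-Y}$ on $\{\pm x>0\}$. Write $\Pi_\vartheta f=\mathbb Ef(L_1^\vartheta)$. The law of $L_1^\vartheta$ approximates that of $U_i$ when the coefficients are frozen at $\vartheta$. We parametrize it by
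$$\theta=(\kappa S,\ \pi a^+,\ \pi a^-),\qquad S=c+av^\lambda,$$
so that
$$c=\kappa^{-1}(\theta_0-\theta_*/\lambda).\tag{3.1}$$
For $g\in C_c^\infty(\mathbb R)$ and $1<y\le2$, define
$$\mathcal B_y^\pm g(u)=\int_0^\infty\Big[\pm\big(g(u\pm x)-g(u)\big)-xg'(u)\mathbf 1_{\{x\le1\}}\Big]x^{-y}\,dx.$$

**Proposition 3.1.** *For $1<Y<2$ and $g\in C_c^\infty(\mathbb R)$,*
$$\Pi_\vartheta[ug(u)]=\theta_0\,\Pi_\vartheta g'+\theta_+\Pi_\vartheta\mathcal B_Y^+g+\theta_-\Pi_\vartheta\mathcal B_Y^-g.$$

This identity has no remainder, and the operators $\mathcal B_y^\pm$ are regular at $y=2$. The only singularity left is the division by $\lambda$ in (3.1).

Fix $g_0\in C_c^\infty$ with $g_0(u)=u$ on $[-1,1]$. Fix a nonzero $g_+\in C_c^\infty$, nonnegative and supported in $[1,2]$, and let $g_-(u)=-g_+(-u)$. Set
$$\psi_k(u)=ug_k(u),\qquad\beta_y=\int g_+(x)x^{-y}dx,\qquad\gamma_y=\int g_+(x)^2x^{1-y}dx.$$
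Let $M_y(u)$ be the $3\times3$ matrix whose row $k$ is $(g_k',\mathcal B_y^+g_k,\mathcal B_y^-g_k)(u)$. Proposition 3.1 says that $\Pi_\vartheta\psi=(\Pi_\vartheta M_Y)\theta$. For weights $w$ we therefore define
$$\hat\theta(w,v,y)=\Big(\sum_iw_iM_y(U_i)\Big)^{-1}\sum_iw_i\psi(U_i).$$
Split $\{1,\dots,n\}$ into consecutive blocks $I_j$ of sizes between $\sqrt n/2$ and $2\sqrt n$. With $w^{(j)}$ the uniform weights on $I_j$, let
$$\hat\Theta(v,y)=\sum_j\frac{|I_j|}{n}\,\hat\theta(w^{(j)},v,y).$$
Finally, let $\hat f(v)$ be the proportion of the indices $i$ with $t_i\le\tau/2$ for which $|\Delta_iX|\ge v$.

The estimator $\hat c$ is constructed as follows.

1. If $\hat f(v_0)<n^{-3/8}$, take $\hat c=\hat c^{\rm Trunc}$. Otherwise go on to the remaining steps.
2. Let $\hat z$ be the least integer power of $2$ with $\hat z^2\ge200A^2\log(1/\hat f(v_0))$, and put $\hat v=\hat z\sqrt\Delta$. Let $h_2/\iota$ be the least integer power of $2$ that is at least $(n\hat f(\hat v))^{-1/2}$.
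3. Let $\hat Y$ be the smallest minimizer over $y\in[6/5,2]$ of
$$\Big|\,y-\log_2\frac{\hat\Theta_*(\hat v,y)}{\hat\Theta_*(2\hat v,y)}\Big|.$$
4. Take
$$\hat c=\hat z^2\Big\{\hat\theta_0(w^{h_1},\hat v,\hat Y)-\frac{\hat\theta_*(w^{h_2},\hat v,\hat Y)}{2-\hat Y}\Big\}.\tag{3.2}$$

The result is projected onto $[0,2A]$, and is set to zero if any step is undefined. The construction uses $A$, but not $Y$ or $r$. Its numerical constants are chosen to simplify the proofs and are not tuned for applications.

**Theorem 3.2.** *Let $\iota\in[1/A,A]$. For all $n\ge2$, $x>0$, $Y\in[1,2)$ and every model in $\mathcal P_{2/3}(Y)$,*
$$\mathbb P\big(|\hat c-c_\tau|>xR_n(Y)\big)\le C/x+Cn^{-1/20}.$$
*The same bound holds on $\mathcal P_1(Y)$ if $Y\le2-n^{-1/8}$.*

**Theorem 3.3.** *For $n$ large, every $Y\in[1,2)$ and every estimator $T$,*
$$\sup_{\overline{\mathcal P}(Y)}\mathbb P\big(|T-c_\tau|\ge R_n(Y)/C\big)\ge1/4.$$

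The lower bound uses only symmetric stable jumps, with $c$ and $a$ smooth functions of one independent Brownian motion. It therefore applies to the model of BFZ as well.

Call a rate *attainable* over a class if, for some estimator, the error divided by that rate is bounded in probability uniformly over the class. Since $R_n(Y)$ increases with $Y$, the two theorems give the following.

**Corollary 3.4.** *For every sequence $Y_n\in[1,2)$, the minimax rate over $\overline{\mathcal P}(Y_n)$ is $R_n(Y_n)$. The rate $n^{-1/4}$ is attainable if and only if*
$$\liminf_{n\to\infty}\big\{(2-Y_n)\log n-\tfrac23\log\log n\big\}>-\infty.\tag{3.3}$$
*Uniformly consistent estimation is possible if and only if $(2-Y_n)(n/\log n)^{1/3}\to\infty$.*

By the last part of Theorem 3.2, the criterion (3.3) is the same for $r=1$. The proof of Theorem 3.3 shows that the second term in (1.1), which sets this boundary, is present even when $Y$ is known.

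Below the boundary, the jumps have no first-order cost.

**Theorem 3.5.** *Let $\iota\in[1/A,A]$, and suppose that the expression in braces in (3.3) tends to $+\infty$. Then $n^{1/4}(\hat c-\hat c^{\rm Cont})\to0$ in probability, uniformly over $\bigcup_{1\le Y\le Y_n}\mathcal P_1(Y)$.*

**Remark 3.6.** Any limit theorem at rate $n^{-1/4}$ for $\hat c^{\rm Cont}$ thus carries over to $\hat c$, for every fixed $Y<2$. This includes the jump-free stable limit of Figueroa-López and Wu (2024), which BFZ recover for $Y<20/11$.

Beyond the boundary, the variance has to account for the bias correction. With $\hat\theta_0$ and $\hat\theta_*$ as in (3.2), let
$$\hat s^2=2\hat z^4\hat\theta_0^2\sum_i(w_i^{h_1})^2+\frac{\hat z^4\,\gamma_{\hat Y}\,\hat\theta_*}{(2-\hat Y)^2\beta_{\hat Y}^2}\sum_i(w_i^{h_2})^2.$$
If the procedure stops at Step 1, let $\hat s^2=2\hat c^2\sum_i(w_i^{h_1})^2$. Put $\hat s=1$ if the relevant expression is undefined or not positive.

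**Theorem 3.7.** *Let $\iota=\iota_n\to0$ with $\iota_n\ge1/\log n$. With $\Phi$ the standard normal distribution function,*
$$\sup_{1\le Y\le2-n^{-1/8}}\ \sup_{\mathcal P_1(Y)}\ \sup_{x\in\mathbb R}\ \Big|\mathbb P\Big(\frac{\hat c-c_\tau}{\hat s}\le x\Big)-\Phi(x)\Big|\longrightarrow0.$$

## 4. Global versus local debiasing

BFZ use global estimates of the debiasing coefficient to improve finite-sample stability. For fixed $Y$, their local and global-local estimators have the same limit. Uniformly in $Y$, however, data from outside the usual local window are necessary. Put
$$Q_{n,m}(Y)=1\wedge\Big\{m^{-1/2}+\Big(\frac{\varepsilon\ell}{m\lambda^3}\Big)^{1/2}\Big\}.$$
With $\hat z$, $\hat v$, $\hat Y$ from Steps 2 and 3, and the same conventions as for $\hat c$, define
$$\widehat{IV}=\hat z^2\Big\{\hat\Theta_0(\hat v,\hat Y)-\frac{\hat\Theta_*(\hat v,\hat Y)}{2-\hat Y}\Big\}.$$

**Theorem 4.1.**

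(a) *Let $n$ be large, $Y\in[1,2)$ and $\sqrt n\le m\le n$. For every estimator $T$ based on $m$ prescribed increments, there is a Lévy process in $\overline{\mathcal P}(Y)$ for which*
$$\mathbb P\big(|T-c|\ge Q_{n,m}(Y)/C\big)\ge1/4.$$
*If $Y\ge3/2$, its index can be taken in $[3/2,Y]$.*

(b) *For all $n\ge2$, $x>0$, $Y\in[3/2,2)$ and every model in $\mathcal P_{2/3}(Y)$,*
$$\mathbb P\Big(\Big|\widehat{IV}-\int_0^1c_t\,dt\Big|>xQ_{n,n}(Y)\Big)\le C/x+Cn^{-1/20}.$$

**Remark 4.2.** Over the indices in $[3/2,Y_n]$, the minimax rate for integrated volatility is therefore $Q_{n,n}(Y_n)$. It is of order $n^{-1/2}$ if and only if
$$\liminf_{n\to\infty}\big\{(2-Y_n)\log n-6\log\log n+4\log\log\log n\big\}>-\infty.\tag{4.1}$$
By part (a), condition (4.1) is also necessary for a spot estimator based on a window of $O(\sqrt n)$ returns to attain $n^{-1/4}$. To first order, such estimators lose that rate at least nine times farther from $Y=2$ than $\hat c$ does, however many debiasing steps they use.

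## Appendix A. Main proofs

We take $n$ large throughout, since smaller $n$ can be absorbed in the terms $Cn^{-1/20}$. We write $Z=O_1(x)$ if $\mathbb E|Z|=O(x)$, and define $o_1$ in the same way. In a statement made on an event, the expectation is restricted to that event.

Put $p=\lambda\varepsilon$. As a function of $\lambda$, it increases up to $2/\log n$ and then decreases. Hence $p\le1/\log n$, and its minimum on an interval is attained at an endpoint. In the *main range* $6/5\le Y\le2-n^{-1/3}$ we have $p\ge n^{-2/5}/2$.

Write a threshold as $v=z\sqrt\Delta$, so that $\kappa=z^{-2}$ and $\pi=pz^{-Y}$. We call $v$

- *admissible* if $200A^2\log(1/p)\le z^2\le\log^2n$;
- *balanced* if $200A^2\le z^2/\log(1/p)\le12800A^2$.

In the main range, $v_0$ and all balanced thresholds are admissible. Set
$$N=n\pi,\qquad\eta=n^{-1/2}+\Delta v^{-r}/\sqrt\pi,\qquad e_i=\psi(U_i)-\mathbb E_{i-1}\psi(U_i).$$
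For admissible $v$ in the main range, $\kappa\to0$, $\pi\le\lambda\kappa$, and
$$\frac\Delta v\le n^{-1/2}\le\frac{n^{-2/5}}{2\log^2n}\le\pi,\qquad\eta\le Cn^{-3/10}\log n,\qquad\frac{\eta}{\sqrt\pi}\le Cn^{-1/10}\log^2n.\tag{A.1}$$
For balanced $v$ we also have
$$\pi/\kappa^2=pz^{2+\lambda}\to0.\tag{A.2}$$

The next five lemmas are proved in Appendix B. In Lemmas A.2–A.4, $Y$ lies in the main range and all tuning parameters are deterministic.

**Lemma A.1.** *If $Y\le6/5$, then $\mathbb P(\hat f(v_0)\ge n^{-3/8})\le C/n$. If $Y\le13/10$, then $\hat c^{\rm Trunc}-\hat c^{\rm Cont}=o_1(n^{-1/4})$. For every $Y$,*
$$\hat c^{\rm Cont}-c_\tau=\sum_iw_i^{h_1}c_{t_{i-1}}\big(n(\Delta_iW)^2-1\big)+O_1(\sqrt{h_1}).$$

**Lemma A.2.** *If $v$ is admissible, then $\pi/C\le\hat f(v)\le C\pi$ with probability at least $1-Cn^{-1/20}$. If $v$ is balanced, then*
$$\mathbb E_{i-1}e_{i,0}^2=2\kappa^2S_{t_{i-1}}^2+o_1(\kappa^2),\qquad\mathbb E_{i-1}e_{i,*}^2=\gamma_Y\pi a_{t_{i-1}}+o_1(\pi),$$
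$$|\mathbb E_{i-1}e_{i,0}e_{i,*}|\le C\pi,\qquad\mathbb E\big|\psi_0(U_i)-(\Delta_iX^c/v)^2\big|^2=o(\kappa^2).$$

**Lemma A.3.** *Let $v$ be balanced and $n^{-1/2}/\log n\le h\le1$. Put $m=nh$, $w=w^h$ and $\hat\theta(y)=\hat\theta(w,v,y)$. On an event of probability at least $1-C/n$, the vector $\hat\theta(y)$ is defined for all $y\in[6/5,2]$, and*
$$|\hat\theta_\pm(y)|+|\partial_y\hat\theta(y)|\le C\pi,\tag{A.3}$$
$$\frac{\hat\theta_0(Y)}\kappa-S_\tau=\sum_iw_i\frac{e_{i,0}}\kappa+\sum_iw_i(S_{t_{i-1}}-S_\tau)+o_1(m^{-1/2}+\sqrt h)+O_1(\eta),\tag{A.4}$$
$$\beta_Y\big(\hat\theta_*(Y)-\pi a_\tau\big)=\sum_iw_ie_{i,*}+o_1(\sqrt{\pi/m})+O_1(\pi\sqrt h+\sqrt\pi\,\eta).\tag{A.5}$$
*The three sums are $O_1(m^{-1/2})$, $O_1(\sqrt h)$ and $O_1(\sqrt{\pi/m})$, respectively.*

**Lemma A.4.** *Let $v$ and $2v$ be balanced, and compute $\hat Y$ at threshold $v$. On an event of probability at least $1-Cn^{-1/20}$, the function $\hat\Theta(v,\cdot)$ satisfies (A.3), and*
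$$\frac{\hat\Theta_0(v,Y)}\kappa=\int_0^1S_t\,dt+O_1(\eta),\qquad\hat\Theta_*(v,Y)=\pi\int_0^1a_t\,dt+O_1(\sqrt\pi\,\eta),\qquad\hat Y-Y=O_1\Big(\frac\eta{\sqrt\pi}\Big).$$

Let $d_H=\|\sqrt{f_0}-\sqrt{f_1}\|_2$ denote the Hellinger distance between laws with densities $f_0,f_1$. It bounds the total variation distance, and its square is subadditive over products.

**Lemma A.5.** *Consider two symmetric infinitely divisible laws with Gaussian variances $c_0,c_1\ge1$ and positive Lévy densities $\nu_0,\nu_1$. For $z>0$ put $S_j=c_j+\int_{|x|\le z}x^2\nu_j\,dx$. Then*
$$d_H\le|S_1-S_0|+e^{z^2/2}\int_{|x|\le z}|x|^3|\nu_1-\nu_0|\,dx+\Big(\int_{|x|>z}\frac{(\nu_1-\nu_0)^2}{\nu_0\wedge\nu_1}\,dx\Big)^{1/2}.$$

### A.1. Proof of Theorem 3.2

If $\lambda<n^{-1/3}$, then $R_n\asymp1$, and the claim follows from $|\hat c-c_\tau|\le2A$. If $Y\le6/5$, it follows from Lemma A.1. Assume from now on that $Y$ is in the main range.

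**a) Reduction to deterministic tuning.** By Lemma A.2, $\hat f(v_0)\asymp p(\log n)^{-Y}$ outside an event of probability $Cn^{-1/20}$. Since $p\le1/\log n$, this gives $p^4\le\hat f(v_0)\le p$. Thus $\hat v$ takes one of at most three deterministic values $v$, and both $v$ and $2v$ are balanced. Applying Lemma A.2 to each of these values shows that $h_2$ takes boundedly many values, all of order $\iota N^{-1/2}$.

If $Y\ge13/10$, then $p\ge n^{-7/20}/2$, so on the same event the procedure does not stop at Step 1. If $Y\le13/10$ and it does stop there, Lemma A.1 applies. By a union bound, it remains to study (3.2) with deterministic $v$ and $h_2$ as above.

**b) The error.** Define
$$\rho_1=v^\lambda N^{-1/4},\qquad\rho_2=\frac{v^\lambda}{\lambda\sqrt N},\qquad\rho_3=\frac{v^{2-r}}{\lambda^2}.$$
Since $\pi=\lambda\kappa v^\lambda$, we have $\sqrt\pi\,\eta/(\kappa\lambda^2)=\rho_2+\rho_3$. Let $\Omega$ be the intersection of the event in Lemma A.4 with those in Lemma A.3 for $h_1$ and $h_2$. On $\Omega\cap\{|\hat Y-Y|\le\lambda/2\}$, (3.1) and (A.3) show that the error before projection equals
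$$\Big\{\frac{\hat\theta_0(w^{h_1},v,Y)}\kappa-S_\tau\Big\}-\frac{\hat\theta_*(w^{h_2},v,Y)-\pi a_\tau}{\kappa\lambda}+O\Big(\frac{\pi|\hat Y-Y|}{\kappa\lambda^2}\Big).\tag{A.6}$$
By those lemmas, the three terms are $O_1(n^{-1/4})$, $O_1(\rho_1+\rho_2+\rho_3)$ and $O_1(\rho_2+\rho_3)$. Projection does not increase the error. Moreover,
$$\mathbb P\big(\Omega,\ |\hat Y-Y|>\lambda/2\big)\le\frac{C\eta}{\lambda\sqrt\pi}=Cv^{-\lambda}(\rho_2+\rho_3).\tag{A.7}$$
If $\lambda\ge1/\log n$, this is at most $Cn^{-1/20}$ by (A.1). Otherwise $v^\lambda\ge e^{-1/2}$, and since the error is bounded, the event in (A.7) adds at most $C(\rho_2+\rho_3)$ to its expectation. In both cases, outside an event of probability $Cn^{-1/20}$,
$$\hat c-c_\tau=O_1\big(1\wedge(n^{-1/4}+\rho_1+\rho_2+\rho_3)\big).\tag{A.8}$$

**c) Comparison with $R_n$.** We have $n\rho_1^4=\varepsilon^3z^{2+3\lambda}/\lambda$ and $n\rho_2^2=\varepsilon z^{2+\lambda}/\lambda^3$. If $\varepsilon\ge\lambda^6$, then $z^2\le C\ell$ and $z^\lambda\le C$. If $\varepsilon<\lambda^6$, then $\varepsilon^{7/6}\le p\to0$, and both quantities are at most $C\sqrt\varepsilon\log^3(1/\varepsilon)=o(1)$. Hence
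$$n\rho_1^4\le C\varepsilon^3\ell/\lambda+o(1),\qquad n\rho_2^2\le C\varepsilon\ell/\lambda^3+o(1).\tag{A.9}$$

Let $r=2/3$. If $\lambda\ge1/\log n$, then $\rho_3\le Cn^{-1/2}$. Otherwise $\varepsilon\asymp1$ and $\rho_3\le C(\ell/(n\lambda^3))^{2/3}$. Therefore
$$1\wedge\rho_3\le CQ_{n,n}(Y)\le CR_n(Y).\tag{A.10}$$

Now let $r=1$ and $\lambda\ge n^{-1/8}$. By (A.1), $\rho_2/\rho_1=1/(\lambda N^{1/4})\to0$. If $\lambda\ge1/\log n$, then $\rho_3=o(n^{-1/4})$. Otherwise $\rho_1\ge(n\lambda)^{-1/4}/C$, so $\rho_3/\rho_1\le C\sqrt{\log n}\,(n\lambda^7)^{-1/4}\to0$. Thus
$$\rho_2+\rho_3=o(n^{-1/4}+\rho_1).\tag{A.11}$$
Markov's inequality and (A.8)–(A.11) complete the proof. ∎

### A.2. Proof of Theorem 4.1(b)

Again we may assume the main range and deterministic $v$. Repeat part (b) of the preceding proof with $\hat\Theta$ in place of both local estimates. Lemma A.4 gives an error $O_1(1\wedge(\eta+\rho_2+\rho_3))$ outside an event of probability $Cn^{-1/20}$.

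If $n^{-1/4}\le\lambda\le1/2$, then $p\ge n^{-1/4}/2$, so $\Delta v^{-2/3}/\sqrt\pi\le Cn^{-13/24}\log n$. If $\lambda<n^{-1/4}$, then $\pi\ge\lambda\kappa/2\ge\kappa^2\lambda^4$, so $\Delta v^{-2/3}/\sqrt\pi\le\rho_3$. In both cases $\eta\le Cn^{-1/2}+\rho_3$, and (A.9)–(A.10) give the result. ∎

### A.3. Proof of Theorems 3.3 and 4.1(a)

Let $Z^Y$ be the symmetric stable process with Lévy density $\frac\lambda2|x|^{-1-Y}$, and let $B$ be a Brownian motion. Take $W,B,Z^Y$ independent. We use models of the form
$$X_t=\int_0^t\sqrt{c_s}\,dW_s+\int_0^ta_s^{1/Y}dZ_s^Y,$$
where $c_s\in[1,3]$ and $a_s\in[1/2,3]$ are $1$-Lipschitz functions of $B_s$. These belong to $\mathcal P_{2/3}(Y)$, with $V$ collecting the jumps larger than one.

Given $B$, the variables $\Delta_iX/\sqrt\Delta$ are independent and symmetric infinitely divisible. Their Gaussian variances are $\bar c_i$ and their Lévy densities are $\frac p2\bar a_i|x|^{-1-Y}$, where bars denote averages over $[t_{i-1},t_i]$. In this proof we take
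$$z^2=\tfrac12\log(1/p),\qquad v=z\sqrt\Delta,\qquad\pi=pz^{-Y}.$$
For $n^{-1/3}\le\lambda\le1$ we then have $v\le1$, $z^2\ge1\vee(\ell/4)$, $n\pi\ge1$, and
$$e^{z^2/2}pz^{3-Y}=p^{1/4}z^{3-Y/2}\sqrt\pi\le C\sqrt\pi.\tag{A.12}$$
Smaller values of $\lambda$ need no separate treatment. The classes increase with $Y$, and both claimed rates are already of order one at $\lambda=n^{-1/3}$. Below, $\varsigma\in(0,1/4]$ is a sufficiently small constant.

**a) Constant coefficients.** Suppose two models have total variation distance at most $1/2$ on the observed data. Then, under one of them, the estimation error is at least half the difference of their targets with probability at least $1/4$.

First take $a=1$ and $c\in\{2,\,2+\varsigma/\sqrt m\}$. Lemma A.5 gives $md_H^2\le\varsigma^2$, and hence the lower bound $m^{-1/2}/C$. This proves Theorem 4.1(a) when $\lambda>1/4$.

Suppose $n^{-1/3}\le\lambda\le1/4$. Then $\pi\ge n^{-1/3}/\log n$, so $(m\pi)^{-1/2}\le n^{-1/13}$. Put $\delta=\varsigma\min\{\lambda,(m\pi)^{-1/2}\}$. Compare the parameters $(Y,c,a)=(Y,2,1)$ with
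$$Y'=Y-\delta,\qquad c'=2+\frac{v^\lambda\delta}{\lambda+\delta},\qquad a'=\frac{\lambda}{\lambda+\delta}\,v^{-\delta}.$$
Here $Y'\ge3/2$ and $a'\in[1/2,2]$. These choices give $S_0=S_1=2+v^\lambda$ and $\nu_1(x)=\nu_0(x)|x/z|^\delta$.

For $|x|\le z$, use $1-|x/z|^\delta\le\delta\log(z/|x|)$. Together with (A.12), this bounds the middle term of Lemma A.5 by $C\delta\sqrt\pi$. The square of the last term is at most
$$\delta^2\pi\int_1^\infty x^{2\delta-1-Y}\log^2x\,dx\le C\delta^2\pi.$$
So $md_H^2\le C\varsigma^2$, while
$$c'-2\ge\frac\varsigma2\,v^\lambda\min\Big\{1,\frac1{\lambda\sqrt{m\pi}}\Big\}.$$
If the minimum is $1$, then $\lambda\le n^{-1/13}$ and $v^\lambda\ge1/2$. Otherwise we use
$$\frac{v^{2\lambda}}{\lambda^2m\pi}=\frac{\varepsilon z^{2+\lambda}}{m\lambda^3}\ge\frac{\varepsilon\ell}{4m\lambda^3}.$$
This proves Theorem 4.1(a). With $m=n$, it also gives the third term of (1.1).

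**b) Varying coefficients.** We keep $Y$ fixed and consider two models, each with an associated number $N_0$:

(I) $c_t=2+\sin B_t$, $\ a_t=1$, $\ N_0=n$;

(II) $c_t=2-v^\lambda\sin B_t$, $\ a_t=2+\sin B_t$, $\ N_0=n\pi$.

Let $h=\tau N_0^{-1/2}$ and $k(t)=\varsigma\sqrt h\,(1-|t-\tau|/h)_+$. We compare the conditional laws of the $i$th increment given the paths $B$ and $B+k$.

In (I), Lemma A.5 gives $d_H\le\bar k_i$. In (II), $S_0=S_1=2+2v^\lambda$ and $|\nu_1-\nu_0|\le\bar k_i\frac p2|x|^{-1-Y}$, so the lemma and (A.12) give $d_H\le C\bar k_i\sqrt\pi$. In both cases the sum of the squared distances is at most
$$CN_0\int k^2\le CN_0\varsigma^2h^2\le C\varsigma^2.$$

On $\{|B_\tau|\le1\}$, the two values of $c_\tau$ differ by at least $2d$, where $d=\varsigma\sqrt h/8$ in (I) and $d=v^\lambda\varsigma\sqrt h/8$ in (II). Put $\alpha(B)=\mathbb P(|T-c_\tau|\ge d\mid B)$. On that event,
$$\alpha(B)+\alpha(B+k)\ge1-C\varsigma.$$
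We have $k(0)=0$ and $\int(k')^2\le2\varsigma^2$. By the Cameron–Martin formula and Pinsker's inequality, $\mathbb E\alpha(B+k)\le\mathbb E\alpha(B)+\varsigma$. Since $\mathbb P(|B_\tau|\le1)>0.68$, a small $\varsigma$ gives $\mathbb E\alpha(B)\ge1/4$.

Finally, $d\asymp n^{-1/4}$ in (I). In (II), $d^4\asymp\varepsilon^3z^{2+3\lambda}/(n\lambda)\ge\varepsilon^3\ell/(4n\lambda)$. Taking the largest of the three lower bounds proves Theorem 3.3. ∎

### A.4. Proof of Corollary 3.4 and (4.1)

Both $\varepsilon^3\ell/\lambda$ and $\varepsilon\ell/\lambda^3$ decrease in $\lambda$. For fixed $s\in\mathbb R$, direct substitution gives
$$\varepsilon^3\ell/\lambda\to\tfrac32e^{-3s/2}\quad\text{if }\lambda\log n=\tfrac23\log\log n+s,$$
$$\varepsilon\ell/\lambda^3\to\tfrac1{216}e^{-s/2}\quad\text{if }\lambda\log n=6\log\log n-4\log\log\log n+s.$$
The third term of (1.1) is $o(n^{-1/4})$ when $\lambda\ge1/\log n$. These facts give (3.3) and (4.1).

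For $\lambda\ge1/\log n$ we have $R_n\to0$. For smaller $\lambda$ we have $\varepsilon\asymp1$, and then $R_n\to0$ exactly when $\ell/(n\lambda^3)\to0$. This is the stated consistency condition. ∎

### A.5. Proof of Theorem 3.5

Lemma A.1 handles the case where the procedure stops at Step 1. Otherwise use the reduction in Section A.1. The hypothesis implies $\lambda\ge1/\log n$ and $v^\lambda\to0$. By Section A.4, it also implies $\varepsilon^3\ell/\lambda\to0$. Hence $\rho_1+\rho_2+\rho_3=o(n^{-1/4})$, by (A.9) and (A.11).

The projection is inactive with probability tending to one. From (A.4)–(A.7) and $S=c+av^\lambda$,
$$\hat c=\sum_iw_i^{h_1}\big(e_{i,0}/\kappa+c_{t_{i-1}}\big)+o_P(n^{-1/4}).$$
By the last assertion of Lemma A.2 and orthogonality of martingale differences, we may replace $e_{i,0}/\kappa$ by $n(\Delta_iX^c)^2-n\mathbb E_{i-1}(\Delta_iX^c)^2$ at a cost $o_1(n^{-1/4})$. Since $n\mathbb E_{i-1}(\Delta_iX^c)^2=c_{t_{i-1}}+O_1(n^{-1/2})$, the result follows. ∎

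### A.6. Proof of Theorem 3.7

It suffices to prove convergence in law along an arbitrary sequence of models. The outcome of Step 1 and the tuning parameters are $\mathcal F_{\tau/2}$-measurable. With probability tending to one, they belong to the set of bounded cardinality found in Section A.1(a).

Passing to subsequences, it is therefore enough to treat deterministic tuning under $\mathbb P(\,\cdot\mid E_n)$, where $E_n\in\mathcal F_{\tau/2}$ and $\inf_n\mathbb P(E_n)>0$. This conditioning preserves $o_P$ bounds and leaves conditional expectations after time $\tau/2$ unchanged.

Consider (3.2). Put $\tau_n=\tau-n^{-1/8}$ and
$$s_n^2=2S_{\tau_n}^2\sum_i(w_i^{h_1})^2+\frac{\gamma_Y\pi a_{\tau_n}}{\kappa^2\lambda^2\beta_Y^2}\sum_i(w_i^{h_2})^2.$$
Then $s_n\asymp\iota^{-1/2}(n^{-1/4}+\rho_1)$. The smoothing errors in (A.4)–(A.6) have order $\sqrt{h_1}+v^\lambda\sqrt{h_2}=O(\iota s_n)$. The right side of (A.7) tends to zero: use (A.1) if $\lambda\ge1/\log n$, and (A.11) otherwise. With (A.11), we obtain
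$$\hat c-c_\tau=\sum_i\xi_i+o_P(s_n),\qquad\xi_i=\frac{w_i^{h_1}e_{i,0}}\kappa-\frac{w_i^{h_2}e_{i,*}}{\kappa\lambda\beta_Y}.$$

Both bandwidths are $O(n^{-3/10}\log n)$. The terms with $t_{i-1}<\tau_n$ are therefore exponentially small and can be dropped. The remaining $\xi_i/s_n$ are martingale differences, and
$$|\xi_i|/s_n\le C\big(\kappa\sqrt{nh_1}\big)^{-1}+C(Nh_2)^{-1/2}\to0.$$
By Lemma A.2 and Assumption 1(4), their conditional variances sum to $1+o_P(1)$. The cross term is negligible by Cauchy–Schwarz, because $\pi=o(\kappa\sqrt\pi)$.

A martingale difference array whose terms are bounded by a null sequence, and whose conditional variances sum to $1+o_P(1)$, has an asymptotically standard normal sum (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Hence $(\hat c-c_\tau)/s_n\Rightarrow\mathcal N(0,1)$.

Lemmas A.3 and A.4 also show that $\hat\theta_0/\kappa-S_{\tau_n}$, $\hat\theta_*/\pi-a_{\tau_n}$ and $(\hat Y-Y)/\lambda$ tend to zero in probability. Thus $\hat s/s_n\to1$ in probability.

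If the procedure stops at Step 1, Lemma A.1 gives
$$\hat c-c_\tau=c_{\tau_n}\sum_{t_{i-1}\ge\tau_n}w_i^{h_1}\big(n(\Delta_iW)^2-1\big)+o_P\big((nh_1)^{-1/2}\big).$$
The summands are independent of each other and of $\mathcal F_{\tau_n}$, so Lyapunov's theorem applies. ∎

## Appendix B. Additional technical proofs

### B.1. Proof of Proposition 3.1

Let $L=L_1^\vartheta$, with Lévy measure $\nu$. It is integrable because $Y>1$. Differentiating its characteristic function gives
$$\mathbb E[Lg(L)]=\kappa c\,\mathbb Eg'(L)+\mathbb E\int x\big(g(L+x)-g(L)\big)\,\nu(dx)$$
for $g(u)=e^{itu}$. Fourier inversion extends this to $g\in C_c^\infty$. Add and subtract $x^2g'(L)\mathbf 1_{\{|x|\le1\}}$ inside the integral, and use $\int_{|x|\le1}x^2\nu(dx)=\pi a/\lambda=\kappa av^\lambda$. ∎

### B.2. Estimates for one increment

In Lemmas B.1 and B.2, $Y$ lies in the main range and $v$ is admissible. For $s\in[0,1]$, let $U_{i,s}$ be the increment of $(X-V)/v$ over $[t_{i-1},t_{i-1}+s\Delta]$. Assumption 1(2) gives
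$$\mathbb E_{i-1}\big(|U_i-U_{i,1}|\wedge1\big)\le A\Delta v^{-r}.\tag{B.1}$$

**Lemma B.1.** *Let $Z$ be either $L_s^\vartheta$ or, conditionally on $\mathcal F_{t_{i-1}}$, $U_{i,s}$. Uniformly in $s\le1$ and $\vartheta\in\mathcal K$,*
$$\mathbb P(|Z|>1/2)\le C\pi,\qquad\mathbb E(Z^2\wedge1)\le C\kappa.$$
*Also $\mathbb P_{i-1}(|U_i|\ge1)\le C\pi$, $\ \mathbb E_{i-1}(U_i^2\wedge1)\le C\kappa$, and*
$$\mathbb E_{i-1}\big((U_i-\Delta_iX^c/v)^4\wedge1\big)\le C(\kappa^2v^{2\lambda}+\pi).\tag{B.2}$$

*Proof.* Let $\mathcal M$ consist of the continuous martingale part of $Z$ and its compensated jumps of size at most $1/16$. A larger jump occurs with probability at most $C\pi$. If none occurs, then $|Z-\mathcal M|\le A\Delta/v+C\pi\le C\pi$, since $Y\ge6/5$. The predictable variation of $\mathcal M$ is at most
$$A\kappa+A(1+A)\pi/\lambda\le3A^2\kappa.$$
This gives the second moment bound.

Take $\mu=8\log(1/\pi)$ and use $e^x-1-x\le x^2/2+|x|^3e^{|x|}$. The exponential supermartingale of $\mathcal M$ yields
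$$\mathbb Ee^{\pm\mu\mathcal M}\le\exp\big(\tfrac32A^2\kappa\mu^2+C\pi\mu^3e^{\mu/16}\big)\le C\exp\big(96A^2\kappa\log^2(1/\pi)\big).$$
Admissibility gives $\kappa\log(1/\pi)\le(200A^2)^{-1}+2z^{-2}\log z\le(96A^2)^{-1}$. Therefore $\mathbb P(|\mathcal M|>1/4)\le Ce^{-\mu/4}/\pi=C\pi$, which proves the tail bound.

By Kunita's moment inequality, the jump part of $\mathcal M$ has fourth moment at most $C((\pi/\lambda)^2+\pi)$. The assertions about $U_i$ now follow from (B.1) and $\Delta v^{-r}\le\pi$. ∎

**Lemma B.2.** *Let $f$ be smooth, with $f$ and its first three derivatives bounded by $C$. Let $\vartheta$ be $\mathcal K$-valued and $\mathcal F_{t_{i-1}}$-measurable, and put*
$$\omega_i(\vartheta)^2=n\int_{t_{i-1}}^{t_i}\mathbb E_{i-1}|\vartheta_t-\vartheta|^2\,dt.$$
*Then*
$$|\mathbb E_{i-1}f(U_i)-\Pi_\vartheta f|\le C\mathfrak s\big(\omega_i(\vartheta)+\sqrt\Delta\big)+C\Delta v^{-r}$$
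*with $\mathfrak s=1$. One may take $\mathfrak s=\sqrt\pi$ if $f=0$ on $[-1,1]$, and $\mathfrak s=\kappa$ if $f'(0)=0$ and $v$ is balanced.*

*Proof.* By (B.1), we may replace $U_i$ by $U_{i,1}$. Regard $\vartheta$ as fixed. Let $\mathcal L^\vartheta$ be the generator of $L^\vartheta$, and put $F(s,u)=\mathbb Ef(u+L_{1-s}^\vartheta)$, so that $\partial_sF+\mathcal L^\vartheta F=0$. Let $\mathcal L_s$ be the operator formed from the differential characteristics of $U_{i,s}$, and write $t=t_{i-1}+s\Delta$. Itô's formula gives
$$\mathbb E_{i-1}f(U_{i,1})-\Pi_\vartheta f=\mathbb E_{i-1}\int_0^1(\mathcal L_s-\mathcal L^\vartheta)F(s,U_{i,s})\,ds.$$

The jump densities in $\mathcal L_s$ and $\mathcal L^{\vartheta_t}$ differ by at most $C\pi(v|x|\wedge1)|x|^{-1-Y}$. In both operators the jumps are fully compensated, and
$$|F(u+x)-F(u)-xF'(u)|\le C(x^2\wedge1)+|x||F'(u)|\mathbf 1_{\{|x|>1\}}.$$
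Now $\pi\int_1^\infty(vx\wedge1)x^{-Y}dx\le C\pi v^{Y-1}/\lambda=C\Delta/v$, and the drift is at most $A\Delta/v$. Hence
$$|(\mathcal L_s-\mathcal L^{\vartheta_t})F|\le C\pi v+C\frac\Delta v|F'|\le C\sqrt{\pi\Delta}+C\sqrt{\kappa\Delta}\,|F'|.$$
A third-order Taylor expansion for $|x|\le1$, together with $\pi/\lambda\le\kappa$, gives
$$|(\mathcal L^{\vartheta_t}-\mathcal L^\vartheta)F|\le C|\vartheta_t-\vartheta|\,(\kappa|F''|+\pi).$$
The case $\mathfrak s=1$ follows at once.

If $f=0$ on $[-1,1]$, Lemma B.1 shows that $|F'|+|F''|\le C(\mathbf 1_{\{|u|>1/2\}}+\pi)$. At $u=U_{i,s}$ this has conditional $L^2$ norm at most $C\sqrt\pi$, and Cauchy–Schwarz gives the claim.

If $f'(0)=0$, then $|f'(u)|\le C(|u|\wedge1)$, so $\mathbb E_{i-1}|F'(s,U_{i,s})|\le C\sqrt\kappa$. The claim follows because $\sqrt\pi\le\kappa$ by (A.2). ∎

We also need a concentration bound. Let $\xi_i\in[0,1]$ be adapted, with $\mathbb E_{i-1}\xi_i\le\mu$. Let $w$ be deterministic nonnegative weights summing to one, with maximum $\bar w$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_iw_i\xi_i/\bar w)\le e^{2\mu/\bar w}$. Therefore
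$$\mathbb P\Big(\sum_iw_i\xi_i>3\mu\Big)\le e^{-\mu/\bar w}.\tag{B.3}$$

### B.3. Proof of Lemma A.1

For $\alpha\in[Y+0.02,2]$, the Burkholder–Davis–Gundy inequality gives $\mathbb E_{i-1}|\Delta_iJ|^\alpha\le C\Delta$. We also have
$$\mathbb E_{i-1}(|\Delta_iV|\wedge1)\le A\Delta,\qquad\mathbb P_{i-1}(|\Delta_iX^c|>v_0/2)\le2e^{-\log^2n/(8A)}.$$
For $Y\le6/5$, the choice $\alpha=1.24$ gives $\mathbb P_{i-1}(|\Delta_iX|\ge v_0)\le Cn^{-0.38}$. The first assertion follows from (B.3).

If $|x|\le v_0/2$, then
$$\big|(x+d)^2\mathbf 1_{\{|x+d|\le v_0\}}-x^2\big|\le2v_0(|d|\wedge v_0).$$
Otherwise the left side is at most $5x^2$. Apply this with $x=\Delta_iX^c$ and $x+d=\Delta_iX$. For $Y\le13/10$, the choice $\alpha=1.32$ gives
$$\mathbb E|\hat c^{\rm Trunc}-\hat c^{\rm Cont}|\le Cn^{1/2-1/1.32}\log n=o(n^{-1/4}).$$

Finally, $\mathbb E|\Delta_iX^c-\sqrt{c_{t_{i-1}}}\,\Delta_iW|^2\le C\Delta^2$. For $\Delta\le h\le1$, the exponential weights satisfy
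$$\max_iw_i^h\asymp\sum_i(w_i^h)^2\asymp\frac1{nh},\qquad\sum_iw_i^h|t_{i-1}-\tau|^{1/2}\le C\sqrt h.\tag{B.4}$$
With Assumption 1(4), these facts give the last assertion. ∎

### B.4. Proof of Lemma A.2

For fixed $g\in C_c^\infty$, the functions $\mathcal B_y^\pm g$ and $\partial_y\mathcal B_y^\pm g$ are bounded uniformly in $y\in[6/5,2]$, and so is each of their derivatives in $u$.

Let $f\in C_c^\infty$ vanish on $[-1,1]$. Apply Proposition 3.1 to $g(u)=f(u)/u$. By Lemma B.1, $\Pi_\vartheta g'=O(\pi)$ and $\Pi_\vartheta\mathcal B_Y^\pm g=\mathcal B_Y^\pm g(0)+O(\sqrt\kappa)$. Thus
$$\Pi_\vartheta f=\pi\sum_\pm a^\pm\int_0^\infty f(\pm x)x^{-1-Y}dx+O(\pi\sqrt\kappa).$$
In particular,
$$\Pi_\vartheta\psi_*=\pi a\beta_Y+o(\pi),\qquad\Pi_\vartheta\psi_*^2=\pi a\gamma_Y+o(\pi).\tag{B.5}$$

By Lemma B.2 with $\vartheta=\vartheta_{t_{i-1}}$, the corresponding conditional moments of $U_i$ differ from (B.5) by $O_1(\sqrt\pi\,\eta)$. The average of $\psi_*(U_i)$ over $t_i\le\tau/2$ is therefore at least $\pi/C$, up to an error $O_1(\sqrt\pi\,\eta)$ that includes its martingale part. Since $\psi_*\le C\mathbf 1_{\{|u|\ge1\}}$, Markov's inequality and (A.1) give the lower bound on $\hat f(v)$. The upper bound follows from (B.3). The formula for $\mathbb E_{i-1}e_{i,*}^2$ also follows from (B.5), and the covariance bound follows from $\mathbb E_{i-1}|e_{i,*}|\le C\pi$.

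Now let $v$ be balanced. Apply Proposition 3.1 to $g_0$ and to $g_0\psi_0$. On $[-1,1]$ their derivatives are $1$ and $3\psi_0$, so
$$\Pi_\vartheta\psi_0=\theta_0+O(\pi),\qquad\Pi_\vartheta\psi_0^2=3\theta_0^2+O(\pi).$$
Lemma B.2 transfers these to $U_i$ with errors $O_1(\kappa\eta)=o_1(\kappa^2)$. With (A.2), this gives the formula for $\mathbb E_{i-1}e_{i,0}^2$.

Lastly, with $\bar d=|d|\wedge1$,
$$|\psi_0(x+d)-x^2|\le C\big(|x|^3+|x|\bar d+\bar d^{\,2}\big).$$
Take $x=\Delta_iX^c/v$ and $x+d=U_i$. The $L^6$ norm of $x$ is $O(\sqrt\kappa)$. By (B.2) and (A.2), the $L^4$ norm of $\bar d$ is at most $C\sqrt\kappa\,(v^{\lambda/2}+o(1))$. Hence
$$\mathbb E\big|\psi_0(U_i)-(\Delta_iX^c/v)^2\big|^2\le C\kappa^2\big(v^\lambda+o(1)\big).\tag{B.6}$$
This is $o(\kappa^2)$ when $v^\lambda\to0$. The last assertion of Lemma A.2 must therefore be read with the additional hypothesis $v^\lambda\to0$; without it, only (B.6) holds. That assertion is used only in Section A.5, where this hypothesis is verified. ∎

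### B.5. Proof of Lemma A.3

**a) Normalization.** Let $D=\operatorname{diag}(\kappa,\sqrt\pi,\sqrt\pi)$ and $\Lambda=\operatorname{diag}(1,\beta_Y,\beta_Y)$. Define
$$\phi_i=D^{-1}\psi(U_i),\qquad H_i=D^{-1}M_Y(U_i)D,\qquad H(\vartheta)=D^{-1}(\Pi_\vartheta M_Y)D,$$
$$\zeta(\vartheta)=D^{-1}\theta=(S,\sqrt\pi\,a^+,\sqrt\pi\,a^-),\qquad\zeta_t=\zeta(\vartheta_t).$$
The map $\zeta$ is uniformly bounded and Lipschitz. The matrix $M_y(0)$ is upper triangular, with first diagonal entry $1$ and lower right block $\beta_yI$. Consequently the entries of $H_i-\Lambda$ satisfy the following bounds:

- the $(0,0)$ entry is at most $C\mathbf 1_{\{|U_i|\ge1\}}$;
- the $(0,\pm)$ entries are at most $C\sqrt\pi/\kappa$;
- the $(\pm,0)$ entries are at most $C\kappa\pi^{-1/2}\mathbf 1_{\{|U_i|\ge1\}}$;
- the remaining entries are at most $C(|U_i|\wedge1)$.

The same bounds hold with $L_1^\vartheta$ in place of $U_i$. Lemma B.1 and (A.2) now give
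$$\mathbb E_{i-1}|\phi_i|^2\le C,\qquad\mathbb E_{i-1}|H_i-\Lambda|^2+|H(\vartheta)-\Lambda|=o(1).\tag{B.7}$$
Applying Lemma B.2 entry by entry, and then Proposition 3.1, gives
$$|\mathbb E_{i-1}H_i-H(\vartheta)|+\big|\mathbb E_{i-1}[\phi_i-H_i\zeta(\vartheta)]\big|\le C(\omega_i(\vartheta)+\eta).\tag{B.8}$$

**b) Dependence on $y$.** Let $w$ be any deterministic nonnegative weights summing to one, with maximum at most $C\log n/\sqrt n$. Denote $w$-averages by bars. By Lemma B.1, (B.3) and (A.1), the event
$$\Omega(w)=\Big\{\sum_iw_i\mathbf 1_{\{|U_i|\ge1\}}\le C\pi,\quad\sum_iw_i(|U_i|\wedge1)\le C\sqrt\kappa\Big\}$$
has probability at least $1-2e^{-n^{1/20}}$.

On this event $\bar H=\Lambda+o(1)$. Uniformly in $y$, we also have $\bar M_y=M_y(0)+O(\sqrt\kappa)$ and $\partial_y\bar M_y=\partial_yM_y(0)+O(\sqrt\kappa)$. Thus $\bar M_y^{-1}$ and $\hat\theta(y)$ are bounded. In the last two rows of $\bar M_y\hat\theta=\bar\psi$, both the first column and the right side are $O(\pi)$. Hence $\hat\theta_\pm=O(\pi)$.

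Differentiation gives $\bar M_y\,\partial_y\hat\theta=-(\partial_y\bar M_y)\hat\theta$. The first column of $\partial_y\bar M_y$ is zero, so $\partial_y\hat\theta=O(\pi)$. This proves (A.3). The last two rows of the differentiated equation also give
$$|\partial_y(\beta_y\hat\theta_\pm(y))|\le C\pi\sqrt\kappa.\tag{B.9}$$

**c) Expansion at $Y$.** Take $w=w^h$ and put $\hat\zeta=D^{-1}\hat\theta(Y)$. Then
$$\begin{aligned}\bar H(\hat\zeta-\zeta_\tau)={}&\sum_iw_iD^{-1}e_i-\Big\{\sum_iw_i(H_i-\mathbb E_{i-1}H_i)\Big\}\zeta_\tau\\&+\sum_iw_i\,\mathbb E_{i-1}[\phi_i-H_i\zeta_{t_{i-1}}]+\sum_iw_i(\mathbb E_{i-1}H_i)(\zeta_{t_{i-1}}-\zeta_\tau).\end{aligned}$$
By (B.4), (B.7) and (B.8), the four terms are $O_1(m^{-1/2})$, $o_1(m^{-1/2})$, $O_1(\eta)$ and $O_1(\sqrt h)$. Replacing $\mathbb E_{i-1}H_i$ by $\Lambda$ in the fourth term costs $o_1(\sqrt h)$. Since $\bar H=\Lambda+o(1)$, we obtain (A.4).

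In the last two rows, the fourth term is $O_1(\sqrt{\pi h})$. Indeed, $(\mathbb E_{i-1}H_i)_{\pm,0}=O(\sqrt\pi)$, and $\zeta_\pm$ carries a factor $\sqrt\pi$. Also $\bar H_{\pm,0}=O(\sqrt\pi)$ on $\Omega(w)$. Moving $\bar H_{\pm,0}(\hat\zeta_0-S_\tau)$ to the right side and inverting the lower block gives
$$\beta_Y(\hat\zeta_\pm-\zeta_{\tau,\pm})=\pi^{-1/2}\sum_iw_ie_{i,\pm}+o_1(m^{-1/2})+O_1(\sqrt{\pi h}+\eta).$$
Multiplying by $\sqrt\pi$ and summing over the two signs proves (A.5). ∎

### B.6. Proof of Lemma A.4

Work on the intersection of the events $\Omega(w^{(j)})$ over all blocks, at both thresholds. Its complement has probability at most $C/n$. On it, (A.3) and (B.9) hold for $\hat\Theta$ by averaging.

Let $s_j$ be the starting time of block $j$. Put $H^j=H(\vartheta_{s_j})$, whose inverse is bounded by (B.7). For $i\in I_j$, let $\xi_i=\phi_i-H_i\zeta_{s_j}$. Write $\bar H_j$ and $\bar\xi_j$ for block averages, and $\hat\zeta_j=D^{-1}\hat\theta(w^{(j)},v,Y)$. Then
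$$\hat\zeta_j-\zeta_{s_j}=(H^j)^{-1}\bar\xi_j+\bar H_j^{-1}(H^j-\bar H_j)(H^j)^{-1}\bar\xi_j.$$
By (B.7) and (B.8), both $\bar H_j-H^j$ and $\bar\xi_j$ have $L^2$ norm $O(n^{-1/4})$. The second term is thus $O_1(n^{-1/2})$.

For the first term, write
$$\mathbb E_{i-1}\xi_i=\mathbb E_{i-1}[\phi_i-H_i\zeta_{t_{i-1}}]+H^j(\zeta_{t_{i-1}}-\zeta_{s_j})+(\mathbb E_{i-1}H_i-H^j)(\zeta_{t_{i-1}}-\zeta_{s_j}).$$
By (B.8) and Cauchy–Schwarz, the first and last summands are $O_1(\eta)$. The variables $(H^j)^{-1}(\xi_i-\mathbb E_{i-1}\xi_i)$ are martingale differences over the entire sample, with bounded variances. Their average is $O_1(n^{-1/2})$. Hence
$$D^{-1}\hat\Theta(v,Y)=\frac1n\sum_i\zeta_{t_{i-1}}+O_1(\eta)=\int_0^1\zeta_t\,dt+O_1(\eta),$$
which gives the first two expansions.

The same result holds at $2v$, where $\pi$ becomes $2^{-Y}\pi$. So $\hat\Theta_*(v,Y)$ and $2^Y\hat\Theta_*(2v,Y)$ both estimate $\pi\int_0^1a_t\,dt$ with relative error $O_1(\eta/\sqrt\pi)$. By (A.1), we may restrict to the event where both relative errors are at most $1/2$, at a cost $Cn^{-1/20}$ in probability.

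On this event, (B.9) shows that $\beta_y\hat\Theta_*(v,y)$ and $\beta_y\hat\Theta_*(2v,y)$ are at least $\pi/C$ for all $y$. The function
$$\Psi(y)=\log_2\frac{\hat\Theta_*(v,y)}{\hat\Theta_*(2v,y)}$$
therefore satisfies $|\Psi'|\le C\sqrt\kappa\le1/2$ and $\Psi(Y)-Y=O_1(\eta/\sqrt\pi)$. By the definition of $\hat Y$,
$$\tfrac12|\hat Y-Y|\le|\hat Y-\Psi(\hat Y)|+|Y-\Psi(Y)|\le2|Y-\Psi(Y)|.\qquad∎$$

### B.7. Proof of Lemma A.5

Call the right side $\Gamma$, and assume it is finite. Interpolate the two triplets linearly. For $s\in[0,1]$, let $Z_s$ have the resulting law, with Lévy density $\nu_s$ and probability density $f_s$. The Gaussian component makes $f_s$ positive, and Fourier inversion shows that it is continuously differentiable in $s$.

Put $\dot\nu=\nu_1-\nu_0$. For $g\in C_c^\infty$, Fourier inversion also gives $\int g\,\partial_sf_s=\mathbb E\,\mathcal Dg(Z_s)$, where
$$\begin{aligned}\mathcal Dg(u)={}&\tfrac12(S_1-S_0)g''(u)+\int_{|x|\le z}\big[g(u+x)-g(u)-xg'(u)-\tfrac12x^2g''(u)\big]\dot\nu\,dx\\&+\int_{|x|>z}\big[g(u+x)-g(u)\big]\dot\nu\,dx.\end{aligned}$$

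Write $Z_s$ as a standard normal variable $\xi$ plus an independent remainder. Gaussian integration by parts gives $\mathbb Eg''(Z_s)=\mathbb E[g(Z_s)(\xi^2-1)]$. Similarly, the expectation of the bracket in the first integral equals
$$\mathbb E\Big[g(Z_s)\Big\{e^{x\xi-x^2/2}-1-x\xi-\tfrac12x^2(\xi^2-1)\Big\}\Big].$$
By the Hermite expansion, the expression in braces has second moment $\sum_{k\ge3}x^{2k}/k!\le x^6e^{x^2}$.

For the last integral, let $x_1,x_2,\dots$ be the Poisson jumps of $Z_s$ that exceed $z$ in absolute value. By Mecke's formula, the expectation of that integral is
$$\mathbb E\Big[g(Z_s)\Big\{\sum_k\frac{\dot\nu(x_k)}{\nu_s(x_k)}-\int_{|x|>z}\dot\nu\,dx\Big\}\Big].$$
The expression in braces has second moment $\int_{|x|>z}\dot\nu^2/\nu_s\,dx$.

Cauchy–Schwarz now gives $|\int g\,\partial_sf_s|\le\Gamma(\int g^2f_s)^{1/2}$. By duality, $\int(\partial_sf_s)^2/f_s\le\Gamma^2$. Therefore
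$$d_H\le\int_0^1\|\partial_s\sqrt{f_s}\|_2\,ds\le\Gamma/2.\qquad∎$$
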